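# Nearly Minimax Individualized Treatment Rules for Combination Treatments with Low-Order Interactions under Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule (ITR) for $K$ binary treatments chooses among $2^K$ combinations. We determine, up to one logarithmic factor, how accurately such a rule can be learned when it may use $B$ treatments per subject on average and the trial may assign any combination. We assume Gaussian noise and a mean outcome that is bounded over all combinations, has interactions of a fixed order $q$, and is $s$-smooth in $p$ uniform covariates. For sample sizes $B^{q+1}\le n\le K^{q+1}$, the minimax value reduction lies between constant multiples of $(B^{q+1}/n)^{\kappa}$ and $\{B^{q+1}\log(eK/B)/n\}^{\kappa}$, where $\kappa=\min\{s/(2s+p),\,1/(q+1)\}$. A budget therefore makes the dependence on $K$ logarithmic, without any sparsity of the effects. The upper bound is attained by a fixed design that randomizes at $q+1$ intensities. The lower bound holds for every response-adaptive trial. Without a budget the two bounds match up to constants. In particular, without covariates and for small $\epsilon$, selecting an $\epsilon$-optimal combination takes order $K^{q+1}/\epsilon^2$ subjects, even adaptively.

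## 1. Introduction

Many decisions in medicine, education and marketing consist of several interventions given together. The effect of one intervention may depend on the others and on the recipient, and resources rarely allow everyone to receive everything. A basic question in planning a study is how the required sample size grows with the number of treatments, the order of their interactions and the budget.

Methods for estimating an ITR either model the outcome (Qian and Murphy, 2011) or maximize an estimated value directly (Zhao et al., 2012). Resource constraints for a single treatment are studied by Luedtke and van der Laan (2016) and Kitagawa and Tetenov (2018). For combinations, Xu, Fu and Qu (2023) introduced the double encoder model and imposed an average budget through a multi-choice knapsack problem. Their aim was to avoid the curse of dimensionality in $K$ while retaining interactions. Their analysis gives upper bounds for neural network encoders. It contains no lower bound, and the budget does not improve the rate.

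For interactions of bounded order, more is known about estimation than about selection. Eskenazis and Ivanisvili (2022) learn a bounded low-degree function from $O(\log K)$ observations. Their error is averaged over the uniform distribution, which puts almost no mass on inexpensive combinations. Van Doornmalen et al. (2026) determine the sample complexity of estimation in the supremum norm. A lower bound for estimation does not apply to selection, however, and the two can differ. For low-rank polynomials of degree $q\ge2$ on a $K$-dimensional ball, adaptive algorithms find a near-maximizer with about $K^q/\epsilon^2$ observations, saving a factor $K$ over the linear-model bound (Lattimore and Hao, 2021; Huang et al., 2021). Adaptive lower bounds for selection are available in additive models (Maiti, Xu and Jamieson, 2026). To our knowledge, the sharp order with interactions was not known, even without covariates or a budget.

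In this paper, we consider bounded, smooth mean outcomes with interactions of a fixed order $q$, under Assumption 1 below. The trial itself is not subject to the budget. There are three contributions.

First, we give a fixed design and an estimator whose value reduction depends on $K$ only logarithmically once the budget is fixed. All of the roughly $K^q$ interaction effects may be nonzero. The design is essential: uniform randomization needs a sample size polynomial in $K$ when $q\ge2$, and so does any trial that keeps every subject within a fixed budget $B\ge q$.

Second, we prove that no response-adaptive trial improves on this design by more than a factor of order $\log(eK/B)$ in sample size. This is the main technical result. The chosen combination carries only $K$ bits, yet we show that finding it costs as much as estimating all interactions. The proof hides a weak signal in random interactions and uses known pairwise interactions to confine good combinations to an error-correcting code.

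Third, the two bounds reveal a change of regime. When $(q-1)s\ge p$ and $B^{q+1}\le n\le K^{q+1}$, the rate is $Bn^{-1/(q+1)}$ up to a logarithm. It then depends neither on the smoothness nor on the latent dimension of the double encoder.

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Notations and Background

Subject $i$ has covariates $X_i$, receives a combination $A_i\in\{0,1\}^K$ and has outcome $Y_i$. Larger outcomes are better. We identify a combination $a$ with its set of treatments, write $|a|$ for its size, and put $a_S=\prod_{k\in S}a_k$.

**Assumption 1.**

(a) The $X_i$ are independent and uniform on $[0,1]^p$, and $Y_i=Q(X_i,A_i)+\xi_i$. The $\xi_i$ are independent standard normal variables, independent of the covariates and of the trial's randomization.

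(b) Interactions have order at most $q$, that is, $Q(x,a)=\sum_{|S|\le q}c_S(x)\,a_S$.

(c) For every $a$, the function $Q(\cdot,a)$ lies in the unit ball of the Hölder space of order $s>0$. In particular, $|Q|\le1$.

We allow $p=0$, which means that there are no covariates. Throughout, $\theta=s/(2s+p)$, and $c,C,C_1,\dots$ denote positive constants that depend only on $(p,s,q)$.

Let $\mathcal Q=\mathcal Q_\infty$ be the class of functions satisfying (b) and (c). Let $\mathcal Q_r$ be the subclass that has the double encoder form of Xu, Fu and Qu (2023),
$$Q(x,a)=\mu(x)+\alpha(x)^T\beta(a),\qquad \alpha(x),\beta(a)\in\mathbb R^r.$$
Every member of $\mathcal Q$ has this form for some $r$. The treatment effect is $\delta(x,a)=Q(x,a)-Q(x,0)$.

An ITR $d$ assigns a possibly randomized combination to each $x$. Its value is $\mathcal V(d)=\mathbb E\,Q\{X,d(X)\}$. For an integer budget $1\le B\le K$, define
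$$\mathcal D_B=\{d:\ \mathbb E|d(X)|\le B\},\qquad \mathcal V_B^*=\sup_{d\in\mathcal D_B}\mathcal V(d).$$
The case $B=K$ is unconstrained. Since the budget is an average, a rule may give $m>B$ treatments to a fraction $B/m$ of the population.

An *adaptive trial* chooses each $A_i\in\{0,1\}^K$ using all $n$ covariates, the earlier outcomes and external randomness. It then outputs a rule $\hat d\in\mathcal D_B$. The minimax value reduction is
$$\mathcal R_n(\mathcal Q_r)=\inf_{\text{adaptive trials}}\ \sup_{Q\in\mathcal Q_r}\big\{\mathcal V_B^*-\mathbb E\,\mathcal V(\hat d)\big\}.$$

## 3. Methodology

### 3.1 Mixed-Intensity Design

Fix $\rho\in(0,1/2]$. For $l=1,\dots,q+1$, put
$$\pi_l=\frac{l\rho}{q+1},\qquad w_l=(-1)^{l-1}\binom{q+1}{l}.$$
Each subject draws a level $U$ uniformly from $\{1,\dots,q+1\}$, and then receives each treatment independently with probability $\pi_U$. For $q=2$ and $\rho=1/2$, the intensities are $1/6$, $1/3$ and $1/2$.

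At any one intensity, a factorial contrast measures an effect in the presence of many other treatments. A rule with a small budget needs the effect in their absence. The contrast is a polynomial in the intensity, and the weights $w_l$ extrapolate it to zero. Cortez, Eichhorn and Yu (2022) used extrapolation in the treatment probability to estimate a total effect under interference. We apply it to every interaction at once.

### 3.2 Estimation of Treatment Effects

For a target combination $a$, define
$$\omega_a(U,A)=(q+1)\,w_U\sum_{S\subseteq a,\ 1\le|S|\le q}\ \prod_{k\in S}\frac{A_k-\pi_U}{\pi_U(1-\pi_U)}.$$

**Lemma 1.** *Under the mixed-intensity design, $\mathbb E\{\omega_af(A)\}=f(a)-f(0)$ for every polynomial $f$ of degree at most $q$. Moreover, $|\omega_a|$ and $\mathbb E\,\omega_a^2$ are both at most $C(|a|/\rho)^q$.*

Neither bound involves $K$. Next, divide $[0,1]^p$ into $\ell^p$ equal cubes. Let $\Pi_\ell(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each cube, with $\Pi_\ell=1$ if $p=0$. For $1\le m\le K$, put
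$$\zeta_m=\frac{m^{q+1}\log(eK/m)}{\rho^q\,n}.$$
If $|a|=m$ and $\zeta_m<1$, take $\ell=\lfloor\zeta_m^{-1/(2s+p)}\rfloor$ and
$$\hat\delta(x,a)=\frac1n\sum_{i=1}^n\Pi_\ell(x,X_i)\,\omega_a(U_i,A_i)\,Y_i. \tag{1}$$
For all other $a$, including $a=0$, put $\hat\delta(x,a)=0$.

### 3.3 Budget Constrained Individualized Treatment Rule

The estimated rule solves the fractional multi-choice knapsack problem
$$\hat d\in\arg\max_{d\in\mathcal D_B}\ \mathbb E\,\hat\delta\{X,d(X)\}, \tag{2}$$
with the trial data held fixed. It assigns a maximizer of $\hat\delta(x,a)-\lambda|a|$, where $\lambda\ge0$ is the Lagrange multiplier and ties are randomized to meet the budget. The design and the estimator (1) do not depend on $B$, so one trial serves all budgets.

## 4. Theoretical Guarantees

### 4.1 Value Reduction Bound

**Theorem 1.** *Under Assumption 1 and the mixed-intensity design, the rule (2) satisfies, for all $n\ge1$ and $1\le B\le K$,*
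$$\mathcal V_B^*-\mathbb E\,\mathcal V(\hat d)\le C\max_{B\le m\le K}\ \frac Bm\,\min\left\{1,\ \left(\frac{m^{q+1}\log(eK/m)}{\rho^q\,n}\right)^{\theta}\right\}.$$

The minimum is the estimation error for combinations of size $m$. The factor $B/m$ is the largest share of the population that can receive one. The proof also applies to unequal costs $c_k\ge1$, since an average cost of at most $B$ implies $\mathbb E|d(X)|\le B$.

### 4.2 Lower Bound for Adaptive Trials

We now construct outcome models on which adaptive search fails. In Lemmas 2–5, fix $q\ge2$, put $\gamma=1/(128\,q\,36^q)$, and let $N$ be sufficiently large in terms of $q$.

The first ingredient is a low-density parity-check code (Gallager, 1962) with few codewords and few short dual words.

**Lemma 2.** *There is a constant $\gamma_1\in(0,\gamma/8]$ such that $t=\lfloor\gamma_1N\rfloor$ satisfies $\sum_{j\le2t}\binom Nj\le e^{\gamma N/8}$ and the following holds. There is a matrix $H$ over $\mathbb F_2$, with $N$ columns and at most $N$ rows, such that:*

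*(a) its row supports $I_l$ satisfy $\sum_l|I_l|^2\le CN$;*

*(b) its kernel $\mathcal C$ has at most $2^{\gamma N}$ elements;*

*(c) its row space contains at most $e^t$ words of weight at most $2t$.*

Draw $q$ independent uniform words $c^1,\dots,c^q$ from $\mathcal C$. Let $z^{*g}_i=(-1)^{c^g_i}$, and define the unit vector
$$\phi^*=N^{-q/2}\,z^{*1}\otimes\cdots\otimes z^{*q}\in\mathbb R^{N^q}.$$
Although $\phi^*$ has little entropy, it is unlikely to lie near any fixed subspace whose dimension is a small fraction of $N^q$.

**Lemma 3.** *Let $\nu=36^qt/N$. For every fixed symmetric matrix $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le tN^{q-1}$,*
$$\mathbb P\big(\langle\phi^*,P\phi^*\rangle>\nu\big)\le qe^{-t}.$$

Let $W\in\mathbb R^{N^q}$ have independent standard normal entries, independent of $\phi^*$, and put
$$T=W+\eta\,\phi^*,\qquad \eta=8\sqrt{q\gamma N}.$$
This is a spiked tensor in the sense of Richard and Montanari (2014). The next lemma shows that adaptive measurements cannot locate the spike. Its proof uses a stopped likelihood ratio, in the spirit of the query lower bounds of Simchowitz, El Alaoui and Recht (2018).

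**Lemma 4.** *Suppose a procedure adaptively chooses a fixed finite number of vectors $u_i$, always with $\sum_i\|u_i\|^2\le tN^{q-1}$. It observes $y_i=\langle u_i,T\rangle+\xi_i$ with independent standard normal noise, and outputs $\hat u$ with $\|\hat u\|\le1$. Then*
$$\mathbb P\big(\langle\hat u,\phi^*\rangle>1/4\big)\le\sqrt{2q}\;e^{-t/4}.$$

The spike is too weak to determine the maximum of $T$ over all sign vectors. It does determine the maximum over the code, and pairwise interactions suffice to enforce the code.

**Lemma 5.** *On a set of at most $C_3N$ treatments, there are a nonrandom polynomial map $\phi(a)\in\mathbb R^{N^q}$ of degree $q$ with $\|\phi(a)\|\le1$ and a nonrandom quadratic polynomial $h(a)$ with the following property. On an event $\mathcal G$ of probability at least $1/2$, the function*
$$F(a)=\eta^{-1}\langle T,\phi(a)\rangle-h(a)$$
*satisfies:*

*(a) $F(0)=0$ and $|F|\le C_2$, where $C_2\ge1$;*

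*(b) $\max_aF(a)\ge1/4$;*

*(c) $F(a)>0$ only if $\langle\phi(a),\phi^*\rangle>1/4$.*

Placing independent copies of $F$ in separate covariate regions gives the main result.

**Theorem 2.** *Under Assumption 1, for all $q\ge1$, $n\ge1$, $1\le B\le K$ and $1\le r\le\infty$,*
$$\mathcal R_n(\mathcal Q_r)\ge c\max_{B\le m\le K}\ \frac Bm\,\min\left\{1,\ \left(\frac{m^{q+1}}n\right)^{\theta},\ \left(\frac{r\,m^{q+1}}n\right)^{1/2}\right\}.$$

### 4.3 Minimax Rates

For $r=\infty$ and $\rho=1/2$, Theorems 1 and 2 differ only by the factor $\log(eK/m)$ in the sample size.

**Corollary 1.** *Let Assumption 1 hold and put $\kappa=\min\{\theta,1/(q+1)\}$.*

*(a) If $B=K$, then $\mathcal R_n(\mathcal Q)\asymp\min\{1,(K^{q+1}/n)^\theta\}$.*

*(b) If $B^{q+1}\le n\le K^{q+1}$, then*
$$c\left(\frac{B^{q+1}}n\right)^{\kappa}\le\mathcal R_n(\mathcal Q)\le C\left(\frac{B^{q+1}\log(eK/B)}n\right)^{\kappa}.$$
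*If also $(q-1)s\ge p$, the same bounds hold for $\mathcal R_n(\mathcal Q_r)$ for every $r\ge1$. The upper bound is valid for all $n$.*

*(c) If $n\ge K^{q+1}$ and $(q-1)s>p$, then $\mathcal R_n(\mathcal Q)\asymp(B/K)(K^{q+1}/n)^\theta$.*

With $p=0$, part (a) says that order $K^{q+1}/\epsilon^2$ subjects are necessary and sufficient for an expected shortfall of $\epsilon\le c$. A uniform draw from the $n$ assigned combinations is itself a rule. Hence every bandit algorithm for bounded degree-$q$ polynomials on $\{0,1\}^K$ with standard normal noise has worst-case cumulative regret at least $c\min\{n,\sqrt{K^{q+1}n}\}$.

The last result shows that some logarithmic dependence on $K$ is unavoidable, and that two natural alternatives to our design lose a power of $K$.

**Proposition 1.** *Let Assumption 1 hold and $K\ge16B$. For any estimated rule, the worst-case value reduction over $\mathcal Q_1$ is at least $c\min\{1,\sqrt{L/n}\}$, where:*

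*(a) $L=\log(K/B)$ for any adaptive trial;*

*(b) $L=K^{q-1}$ if combinations are assigned independently and uniformly at random;*

*(c) $L=(K/M)^q$ for any adaptive trial that gives each subject at most $M$ treatments, provided $B\ge q$.*

By part (a) and Corollary 1, for a fixed budget the minimax value reduction tends to zero as $n\to\infty$ if and only if $\log K=o(n)$.

## 5. Discussion

For bounded outcomes with interactions of fixed order, the budget largely determines how hard it is to learn a combination treatment rule. A fixed design achieves the minimax rate up to a logarithm, and up to a constant when there is no budget.

Several limitations remain. The logarithmic dependence on $K$ requires a trial that assigns large combinations, and an interaction model that remains valid for them. This is more plausible in laboratory screens and online experiments than in patients. Lowering the intensity costs a factor $\rho^{-q}$ in Theorem 1, and Proposition 1(c) shows that a cost of this form is unavoidable under a hard cap.

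We have not closed the logarithmic gap for small budgets. Nor have we determined the rate for small $r$ outside the cases in Corollary 1. The constants depend heavily on $q$, and solving (2) may take time exponential in $K$ when $q\ge2$. Finally, the lower bound concerns the worst case, so adaptive trials may still help under additional structure.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Fix an intensity $\pi$, and let $\chi_k=(A_k-\pi)/\{\pi(1-\pi)\}$ and $\chi_S=\prod_{k\in S}\chi_k$. Then $\mathbb E\chi_k=0$ and $\mathbb E(A_k\chi_k)=1$. For $f(a)=\sum_Sc_Sa_S$, independence gives
$$\mathbb E_\pi\{\chi_Sf(A)\}=\sum_{S'\supseteq S}c_{S'}\,\pi^{|S'|-|S|}.$$
This is a polynomial in $\pi$ of degree at most $q$, and its value at zero is $c_S$. The $(q+1)$th finite difference of any such polynomial $g$ vanishes, so $\sum_lw_lg(\pi_l)=g(0)$. Summing over nonempty $S\subseteq a$ proves the identity.

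For $\pi\in[\rho/(q+1),1/2]$, we have $|\chi_k|\le1/\pi$ and $\mathbb E\chi_k^2\le2/\pi$. The $\chi_S$ are orthogonal, and at most $q|a|^q$ of them occur in $\omega_a$. Both bounds follow. ∎

### A.2 Proof of Theorem 1

Put $e_m=\min\{1,\zeta_m^\theta\}$ and $L_m=m\log(eK/m)$. Then $\binom Km\le e^{L_m}$, $L_m\ge m$, and $e_m$ is nondecreasing. Fix $x$ and let
$$E_m(x)=\max_{|a|=m}|\hat\delta(x,a)-\delta(x,a)|.$$
We claim that
$$\mathbb P\{E_m(x)>C_0\,u\,e_m\}\le2e^{-um}\qquad(u\ge1). \tag{3}$$
If $\zeta_m\ge1$, this holds because $|\delta|\le2$.

Suppose $\zeta_m<1$. The kernel $\Pi_\ell(x,\cdot)$ is supported on one cube, is bounded by $C\ell^p$, and reproduces polynomials of degree less than $s$. By Lemma 1 and Taylor's theorem, the bias of (1) is at most $C\ell^{-s}\le C2^se_m$.

By Lemma 1 and $|Y|\le1+|\xi|$, each summand $Z$ in (1) satisfies $\mathbb E|Z|^k\le k!\,b^{k-1}$ for $k\ge2$, where $b=C\ell^p(m/\rho)^q$. Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives
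$$\mathbb P\big(|\bar Z-\mathbb EZ|>2\sqrt{bz/n}+bz/n\big)\le2e^{-z}.$$
Here $bL_m/n=C\ell^p\zeta_m\le Ce_m^2\le Ce_m$. Taking $z=2uL_m$ and a union bound over $|a|=m$ proves (3).

Let $R=\max_{B\le m\le K}(B/m)e_m$. Then $e_m\le R(1+m/B)$ for every $m$. Put $G(x)=\sum_m\{E_m(x)-C_0e_m\}_+$. Integrating (3) gives
$$\mathbb E\,G(x)\le2C_0\sum_me_me^{-m}\le CR.$$
For all $a$, we have $|\hat\delta(x,a)-\delta(x,a)|\le C_0R(1+|a|/B)+G(x)$. Hence, with the data held fixed,
$$\sup_{d\in\mathcal D_B}\big|\mathbb E\,(\hat\delta-\delta)\{X,d(X)\}\big|\le2C_0R+\int G(x)\,dx.$$
By (2), $\mathcal V_B^*-\mathcal V(\hat d)$ is at most twice this quantity. Taking expectations completes the proof. ∎

### A.3 Proof of Lemma 2

Let $\mathsf h$ be the binary entropy in nats, so that $\sum_{j\le xN}\binom Nj\le e^{N\mathsf h(x)}$ for $x\le1/2$. Choose positive constants in the following order:

- $\gamma_1\le\gamma/8$ with $\mathsf h(2\gamma_1)\le\gamma/8$;
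- $\gamma_2\le1/2$ with $\mathsf h(\gamma_2)\le\gamma_1/2$;
- $\lambda$ with $e^{-2\lambda\gamma_2}\le\gamma/8$.

The first choice gives the stated bound on $\sum_{j\le 2t}\binom Nj$.

Let $H$ have $N'=\lfloor(1-\gamma/2)N\rfloor$ rows and independent Bernoulli$(\lambda/N)$ entries. Let $Z$ count the vectors $y\in\mathbb F_2^{N'}$ for which $y^TH$ has weight at most $2t$.

If $|y|>\gamma_2N$, the coordinates of $y^TH$ are independent. Each takes either value with probability at most $\frac12\{1+(1-2\lambda/N)^{|y|}\}\le\frac12e^{\gamma/8}$. Counting all remaining $y$ trivially,
$$\mathbb EZ\le e^{\gamma_1N/2}+2^{N'}\cdot e^{\gamma N/8}\cdot2^{-N}e^{\gamma N/8}\le e^{\gamma_1N/2}+1\le e^t/3$$
for large $N$. Also $\mathbb E\sum_l|I_l|^2\le(\lambda+\lambda^2)N$. By Markov's inequality, some $H$ has $Z\le e^t$ and $\sum_l|I_l|^2\le3(\lambda+\lambda^2)N$. This gives (a) and (c).

The left kernel of $H$ has at most $Z$ elements, so $\operatorname{rank}H\ge N'-t/\log2\ge(1-\gamma)N$ for large $N$. This gives (b). ∎

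### A.4 Proof of Lemma 3

Let $z$ be the sign vector of a uniform word of $\mathcal C$, and write $z_S=\prod_{i\in S}z_i$. Then $\mathbb E(z_Sz_{S'})$ equals one if $S\triangle S'$ lies in the row space of $H$, and zero otherwise. By Lemma 2(c), this matrix, indexed by sets of size at most $t$, has row sums at most $e^t$. Its operator norm is therefore at most $e^t$. Thus every polynomial $g$ of degree at most $t$ satisfies
$$\mathbb E\,g(z)^2\le e^t\,\mathbb E\,g(\sigma)^2, \tag{4}$$
where $\sigma$ is uniform on $\{-1,1\}^N$.

Let $0\preceq M\preceq I$ be an $N\times N$ matrix, and let $Z$ be a standard normal vector. Gaussian integration by parts and $M^2\preceq M$ give
$$\mathbb E(Z^TMZ)^j\le\{\operatorname{tr}M+2(j-1)\}\,\mathbb E(Z^TMZ)^{j-1}.$$
Since $\mathbb E(Z\mid\operatorname{sign}Z)=\sqrt{2/\pi}\,\operatorname{sign}Z$, Jensen's inequality yields
$$\mathbb E(\sigma^TM\sigma)^t\le(\pi/2)^t(\operatorname{tr}M+2t)^t.$$
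The function $(z^TMz)^t=\|(M^{1/2}z)^{\otimes t}\|^2$ is a sum of squares of polynomials of degree at most $t$. By (4) and Markov's inequality,
$$\mathbb P\{z^TMz>12(\operatorname{tr}M+2t)\}\le(e\pi/24)^t\le e^{-t}. \tag{5}$$

Now put $\varphi_g=z^{*g}/\sqrt N$ and, for $0\le j\le q$,
$$V_j=\operatorname{tr}\Big[P\big\{\varphi_1\varphi_1^T\otimes\cdots\otimes\varphi_j\varphi_j^T\otimes(I/N)^{\otimes(q-j)}\big\}\Big].$$
Then $V_0\le t/N$ and $V_q=\langle\phi^*,P\phi^*\rangle$. Given $\varphi_1,\dots,\varphi_{j-1}$, we can write $V_j=\varphi_j^TM_j\varphi_j$ with $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j=NV_{j-1}$. By (5), $V_j\le12(V_{j-1}+2t/N)$ except with probability $e^{-t}$. If this holds for all $j$, induction gives $V_j\le36^jt/N$. ∎

### A.5 Proof of Lemma 4

By conditioning on its external randomness, we may assume that the procedure is deterministic. Let it make $n'$ measurements. Write $\mathbb P_\phi$ for the law of the observations given $\phi^*=\phi$, so that $T\sim N(\eta\phi,I)$. Write $\mathbb P_0$ for their law when $T\sim N(0,I)$. Put
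$$\Sigma_i=\Big(I+\sum_{j\le i}u_ju_j^T\Big)^{-1},\qquad v_i=\langle\phi,(I-\Sigma_i)\phi\rangle.$$

Under $\mathbb P_\phi$, the posterior of $T$ after $i$ measurements is normal with covariance $\Sigma_i$ and mean $\Sigma_i(\eta\phi+\sum_{j\le i}u_jy_j)$. Hence, given the past, $y_i$ is normal with variance $\sigma_i^2=1+u_i^T\Sigma_{i-1}u_i$ under both laws. The two conditional means differ by $\sigma_i\Delta_i$, where $\Delta_i=\eta\,u_i^T\Sigma_{i-1}\phi/\sigma_i$. The Sherman–Morrison formula gives $\Sigma_{i-1}-\Sigma_i=\Sigma_{i-1}u_iu_i^T\Sigma_{i-1}/\sigma_i^2$, and therefore
$$\sum_{j\le i}\Delta_j^2=\eta^2v_i. \tag{6}$$

The sequence $v_i$ starts at zero, is nondecreasing, and is determined by $y_1,\dots,y_{i-1}$. Thus $\tau=\max\{i\le n':v_i\le\nu\}$ is a stopping time. The event
$$\mathcal E_\phi=\{v_{n'}>\nu\}\cup\{\langle\hat u,\phi\rangle^2>\nu\}$$
is determined at time $\tau$: it holds if $\tau<n'$, and all observations are available if $\tau=n'$.

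The likelihood ratio at time $\tau$ is $\Lambda=\exp\sum_{i\le\tau}(\Delta_i\varepsilon_i-\Delta_i^2/2)$, where the $\varepsilon_i$ are the standardized innovations under $\mathbb P_0$. Its square is the product of $\exp\sum_{i\le\tau}(2\Delta_i\varepsilon_i-2\Delta_i^2)$, which has mean one, and $\exp\sum_{i\le\tau}\Delta_i^2$. By (6) and $\eta^2\nu=t/2$, we get $\mathbb E_0\Lambda^2\le e^{t/2}$. The Cauchy–Schwarz inequality gives
$$\mathbb P_\phi(\mathcal E_\phi)\le e^{t/4}\,\mathbb P_0(\mathcal E_\phi)^{1/2}. \tag{7}$$

The law $\mathbb P_0$ does not depend on $\phi$. For fixed observations, both $I-\Sigma_{n'}$ and $\hat u\hat u^T$ satisfy the conditions of Lemma 3, because $\operatorname{tr}(I-\Sigma_{n'})\le\sum_i\|u_i\|^2$. The average of $\mathbb P_0(\mathcal E_\phi)$ over $\phi$ is therefore at most $2qe^{-t}$.

Averaging (7) and applying Jensen's inequality gives $\mathbb P(\mathcal E_{\phi^*})\le\sqrt{2q}\,e^{-t/4}$. Finally $\nu\le36^q\gamma/8<1/16$, so $\langle\hat u,\phi^*\rangle>1/4$ implies $\mathcal E_{\phi^*}$. ∎

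### A.6 Proof of Lemma 5

**The treatments.** We use three kinds of treatment:

- one switch $a_0$;
- a pair $a^+_{gi},a^-_{gi}$ for each $g\le q$ and $i\le N$;
- helpers $a^\circ_{glj}$, $1\le j\le|I_l|$, for each $g\le q$ and each row $l$ of $H$.

By Lemma 2(a), there are at most $C_3N$ of them. Put $z^g_i=a^+_{gi}-a^-_{gi}$ and $\phi(a)=N^{-q/2}z^1\otimes\cdots\otimes z^q$. Define the quadratic penalty
$$J(a)=\sum_{g,i}\big(a^+_{gi}+a^-_{gi}-a_0\big)^2+\sum_{g,l}\Big(\sum_{i\in I_l}a^-_{gi}-2\sum_ja^\circ_{glj}\Big)^2.$$
It satisfies $J(0)=0$ and $0\le J\le CN$.

**The event $\mathcal G$.** Call $a$ *nearly valid* if $a_0=1$ and $J(a)\le t$. Every violated parity check contributes at least one to $J$, and so does every pair whose sum is not one. For a nearly valid $a$, each vector $a^-_g$ therefore has a syndrome of weight at most $t$, and $a^+_g$ differs from $1-a^-_g$ in at most $t$ places. By Lemma 2, nearly valid combinations produce at most
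$$\big(2^{\gamma N}e^{\gamma N/8}e^{\gamma N/8}\big)^q\le e^{q\gamma N}$$
distinct vectors $\phi(a)$. Since $(\eta/4)^2/2=2q\gamma N$, a union bound shows that, with probability at least $1-2e^{-q\gamma N}\ge3/4$,
$$|\langle W,\phi(a)\rangle|\le\eta/4\quad\text{for all nearly valid }a. \tag{8}$$

The supremum of $|\langle W,\varphi_1\otimes\cdots\otimes\varphi_q\rangle|$ over unit vectors is at most twice its maximum over a product of $1/(2q)$-nets. Each net can be taken to have at most $(1+4q)^N$ points. Hence the supremum is at most $C\sqrt N$ with probability at least $3/4$. In that case,
$$|\langle T,\phi(a)\rangle|\le C_1\eta\,\|\phi(a)\|\quad\text{for all }a. \tag{9}$$
Let $\mathcal G$ be the intersection of these two events, and put
$$h(a)=\frac{C_1J(a)}t+\frac{a_0}2.$$

**The three properties.** Part (a) follows from (9), $J\le CN$ and $t\ge\gamma_1N/2$.

For (b), take $a_0=1$, $a^-_g=c^g$ and $a^+_g=1-c^g$. Every check sum is even, so the helpers can be set to make $J(a)=0$. Then $\phi(a)=\phi^*$, and (8) gives $F(a)\ge1-1/4-1/2=1/4$.

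For (c), there are three cases.

- If $a_0=0$, then $\|\phi(a)\|\le\|z^1\|\|z^2\|/N\le J(a)/N$. By (9) and $t\le N$, we get $F(a)\le0$.
- If $a_0=1$ and $J(a)>t$, then (9) again gives $F(a)\le0$.
- If $a$ is nearly valid, then (8) gives $F(a)\le\langle\phi(a),\phi^*\rangle-1/4$. ∎

### A.7 Proof of Theorem 2

**Step 1: covariate regions.** Fix an integer $m\in[B,K]$ and put
$$\epsilon=\min\big\{1,\ (m^{q+1}/n)^\theta,\ (rm^{q+1}/n)^{1/2}\big\}.$$
Let $\ell=\lfloor\min(r^{1/p},\epsilon^{-1/s})\rfloor$, with $\ell=1$ if $p=0$. Then
$$\ell^p\le r,\qquad\epsilon\ell^s\le1,\qquad n\epsilon^2\ell^{-p}\le2^pm^{q+1}. \tag{10}$$

Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^p$, or $\psi=1$ if $p=0$. Divide $[0,1]^p$ into $\ell^p$ cubes, and let $b_j$ be $c_0\epsilon$ times the rescaled copy of $\psi$ on cube $j$. If $c_0$ is a small enough constant, (10) shows that
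$$Q(x,a)=\sum_jb_j(x)f_j(a) \tag{11}$$
belongs to $\mathcal Q_r$ whenever the $f_j$ have degree at most $q$ and $|f_j|\le1$. Write $\bar b=\int\sum_jb_j=c_0\epsilon\int\psi$. We bound the worst case from below by an average over random $f_j$.

**Step 2: $q\ge2$ and $m\ge m_0$, for a large constant $m_0$.** Take $N=\lfloor m/C_3\rfloor$. Let the $f_j$ be independent copies of $F/C_2$ from Lemma 5, each conditioned on its event $\mathcal G$. They involve at most $m$ treatments.

Consider the rule that, in cube $j$, assigns a maximizer of $f_j$ of size at most $m$ with probability $B/m$, and assigns no treatment otherwise. It lies in $\mathcal D_B$. By Lemma 5(a,b),
$$\mathcal V_B^*\ge\frac{B\,\bar b}{4C_2\,m}. \tag{12}$$

Now fix a trial, a cube $j$ and a point $x$ in it. By (10), the number of subjects in cube $j$ has mean and variance at most $\bar n=2^pm^{q+1}/\epsilon^2$. By Chebyshev's inequality, it exceeds $2\bar n$ with probability at most $1/\bar n\le m^{-q-1}$.

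Condition on covariates for which this number is at most $2\bar n$. Condition also on all external randomness, on the other $f_{j'}$, and on the noise of subjects outside cube $j$. For the moment, do not condition $f_j$ on $\mathcal G$.

Since $h$ is known, observing a subject in cube $j$ is equivalent to observing $\langle u_i,T\rangle+\xi_i$ with $u_i=b_j(X_i)\phi(A_i)/(C_2\eta)$. Moreover,
$$\sum_i\|u_i\|^2\le\frac{2\bar n\,c_0^2\epsilon^2}{\eta^2}=\frac{2^{p+1}c_0^2\,m^{q+1}}{\eta^2}\le tN^{q-1}$$
for small $c_0$, because $\eta^2tN^{q-1}\ge c\,m^{q+1}$. Thus Lemma 4 applies with $\hat u=\phi\{\hat d(x)\}$. Restoring the conditioning on $\mathcal G$ at most doubles probabilities, so Lemma 5(c) gives
$$\mathbb P\big[f_j\{\hat d(x)\}>0\big]\le2\sqrt{2q}\,e^{-t/4}+m^{-q-1}\le\frac1{8C_2m},$$
provided $m_0$ is large. Since $f_j\le1$, it follows that $\mathbb E\,\mathcal V(\hat d)\le\bar b/(8C_2m)$. Together with (12) and $B\ge1$, the average value reduction is at least $B\bar b/(8C_2m)\ge c\,(B/m)\,\epsilon$.

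**Step 3: the remaining cases.** Apply Step 1 with $q=1$ and $m=B$, and call the resulting amplitude $\epsilon_1$. In (11), take $f_j(a)=B^{-1}\sum_{k\le B}\sigma_{jk}a_k$ with independent uniform signs. The best unconstrained rule gives treatment $k\le B$ in cube $j$ exactly when $\sigma_{jk}=1$, and it meets the budget.

For any adaptive trial, flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most $2n\ell^{-p}(c_0\epsilon_1/B)^2\le2^{p+1}c_0^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For each $x$ and $k\le B$, the rule therefore errs on treatment $k$ with probability at least $1/4$, at a cost of $b_j(x)/B$. Hence $\mathcal R_n(\mathcal Q_r)\ge c\,\epsilon_1$ for every $q\ge1$.

For $q=1$, the maximum in the theorem is attained at $m=B$, because $\theta\le1/2$. For $q\ge2$, each term with $m<m_0$ is at most $C\epsilon_1$. This completes the proof. ∎

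### A.8 Proof of Corollary 1

Take $\rho=1/2$. Part (a) is immediate.

For the upper bound in (b), use $\min(1,y^\theta)\le y^\kappa$, the inequality $\log(eK/m)\le\log(eK/B)$, and the fact that $m^{(q+1)\kappa-1}$ is nonincreasing. For the lower bound, note that $(q-1)s\ge p$ is equivalent to $\theta\ge1/(q+1)$. In that case take $m=\lceil n^{1/(q+1)}\rceil$, for which the minimum in Theorem 2 equals one for every $r$. Otherwise take $m=B$.

For (c), take $m=K$ in Theorem 2. For the upper bound, observe that $y^{(q+1)\theta-1}\log^\theta(e/y)$ is bounded on $(0,1]$, and put $y=m/K$. ∎

### A.9 Proof of Proposition 1

Let $\mathbb P_0$ denote the law of the data when $Q=0$. In each family below, $Q\in\mathcal Q_1$ and $\mathcal V_B^*=\epsilon$.

(a) Take $Q=\epsilon a_k$, with $k$ uniform and $\epsilon=\min\{1,\sqrt{L/n}\}$. Each divergence to $\mathbb P_0$ is at most $n\epsilon^2/2$. Under $\mathbb P_0$, the event $k\in\hat d(X)$ has probability at most $B/K$. By Fano's inequality, its actual probability is at most $(n\epsilon^2/2+\log2)/\log(K/B)\le3/4$. The value reduction is at least $\epsilon/4$.

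(b) Take
$$Q_\pm=\pm\epsilon\,(a_1-a_2)\Big(1-\frac2{K-2}\sum_{k\ge3}a_k\Big)^{q-1}.$$
By Khintchine's inequality, the divergence between the two data laws is at most $Cn\epsilon^2K^{-(q-1)}$. Their total variation distance is at most $1/2$ for $\epsilon=c\min\{1,\sqrt{L/n}\}$. The values of any rule under $Q_+$ and $Q_-$ are opposite and at most $\epsilon$ in modulus. The average expected value is therefore at most $\epsilon/2$.

(c) Take $Q=\epsilon a_S$, with $S$ a uniform set of size $q$ and $\epsilon=\frac12\min\{1,\sqrt{L/n}\}$. A fixed combination $a$ contains $S$ with probability at most $(|a|/K)^q$. Thus $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_S)$ averages at most $n\epsilon^2/(2L)\le1/8$, and the average total variation distance is at most $1/4$. Under $\mathbb P_0$, the event $S\subseteq\hat d(X)$ has probability at most $B/K\le1/16$. The value reduction is at least $\epsilon/2$. ∎
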